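\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\TO}{\widetilde{O}}
\newcommand{\alg}{\texttt{REGIME}}

\title{A Projection Proof for Reward-Agnostic\\ Preference-Based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In preference-based reinforcement learning (PbRL), rewards are hidden and must be inferred from comparisons of trajectories. Zhan, Uehara, Sun and Lee showed that the trajectories can all be gathered before any comparison is made, and that the number of comparisons need not depend on the complexity of the dynamics. Their proof imports a confidence bound for maximum likelihood and a concentration theorem for covariance matrices. We give a short proof of their main theorem that needs neither. The randomness of the labels and that of the trajectories each enter only through a low-dimensional orthogonal projection, so one elementary tail bound controls both. The proof is self-contained and uses no covering argument. It keeps the algorithm, the sample complexity and the required model accuracy, including its numerical constant.
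\end{abstract}

\section{Introduction}

Reinforcement learning needs a reward signal, and a good one is often hard to write down. Preference-based reinforcement learning (PbRL) learns the reward from a person who compares pairs of trajectories. Since this person's time is costly, one would like to prepare a small batch of informative pairs in advance. The algorithm \alg{} of \citet{zhan2024reward} does so for linear rewards. It learns a transition model, chooses policy pairs by a greedy experimental design in that model, and asks for labels only after running them all. Their main result, Theorem~1, bounds the number of labels needed for an $\eps$-optimal policy.

The difficulty in that theorem is a mismatch. The design is computed from the \emph{expected} features of policies, while the reward is fitted to the \emph{realized} features of trajectories. \citet{zhan2024reward} bridge the two with three covariance matrices. They bound the estimation error in the empirical covariance norm by \citet[Lemma~3.1]{zhu2023}, pass to the covariance of the true expected features by \citet[Lemma~7]{pacchiano2021}, and then pass to its analogue in the learned model.

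We show that a triangle inequality can replace these comparisons. Let $X$ and $Z$ be the matrices whose $N$ rows are the designed and the realized feature differences. Let $\Delta$ be the estimation error, and let $Q_X$ be the orthogonal projection onto the column space of $X$. Since $X=Q_XX$,
\[
\|X\Delta\|\le \|Z\Delta\|+\|Q_X(Z-\E Z)\|_F\,\|\Delta\|+\|(X-\E Z)\Delta\|.
\]
The noise $Z-\E Z$ can have norm of order $\sqrt N$, which would make the bound useless. Its projection has a norm that does not grow with $N$. That norm also does not involve $\Delta$, so no union bound over parameters is needed.

This paper makes two contributions.
\begin{itemize}
\item We prove Theorem~1 of \citet{zhan2024reward} with a single probabilistic lemma, which says that independent bounded noise has a small projection onto a fixed low-dimensional subspace. We apply it once to the trajectories and once to the labels. The lemma follows in a few lines from Markov's inequality, and every other lemma is also proved in full.
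\item The proof gives an explicit sample size with one factor of $\log N$, where the original estimates multiply to two. It applies to maximum likelihood over any closed convex parameter set that contains the truth and obeys the norm bound.
\end{itemize}

\subsection{Related Works}

The closest work is \citet{zhan2024reward}. We keep its outer reduction, which applies Cauchy--Schwarz in the design norm. We also keep two classical ingredients that it uses: the simulation lemma \citep{kearns2002} and the determinant argument behind the elliptical potential lemma \citep{abbasi2011}. What we replace is the statistical core. The confidence bound of \citet{zhu2023} rests on a tail inequality for quadratic forms. Covariance comparisons are commonly proved by a martingale inequality and a union bound over a net; see, for example, \citet[Lemma~27]{tiapkin2023}. Another route is the general likelihood analysis of \citet{zhan2023offline}, which uses brackets at scale $1/N$ and so costs a further logarithm. \citet{wang2023} and \citet{schlaginhaufen2025} obtain guarantees for different algorithms built on RL oracles, with cubic dependence on the feature dimension for linear rewards.

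Our tools are not new. Projecting response noise onto the column space of the regressors is the textbook analysis of least squares. Projecting realized regressors onto intended ones is the first stage of instrumental-variable regression, which \citet{zhao2024} combine with experimental design. Our tail bound is a case of Hoeffding's inequality in Hilbert space \citep{kallenberg1991,pinelis1994}, and the use of $\cosh$ in its proof comes from that literature. The bound on the slope of the sigmoid is the self-concordance estimate of \citet{bach2010} and \citet{faury2020}. Our contribution is to observe that the projection makes covariance concentration unnecessary in this theorem. We know of no earlier proof along these lines.

\section{Preliminaries}

We recall the setting of \citet{zhan2024reward}.

\subsection{MDPs with Linear Rewards}

An episodic MDP has horizon $H$, initial distribution $P_0^*$, transition kernels $P_h^*$ and rewards $r_h^*(s,a)\in[0,1]$. Neither the dynamics nor the rewards are known. Each trajectory $\tau=(s_h,a_h)_{h=1}^H$ has total reward $r^*(\tau)=\sum_h r_h^*(s_h,a_h)\le\rmax$. We fix an arbitrary class $\Pi$ of Markov policies and write $V^\pi=\E_{\pi,P^*}[r^*(\tau)]$ and $\pi^*\in\arg\max_{\pi\in\Pi}V^\pi$.

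\begin{assumption}[Linear rewards]\label{ass:linear}
There are known features $\phi_h(s,a)\in\R^d$ of norm at most $R$, and unknown vectors $\theta_h^*\in\R^d$ of norm at most $B$, with $r_h^*(s,a)=\langle\phi_h(s,a),\theta_h^*\rangle$ for all $h,s,a$.
\end{assumption}

\paragraph{Notation.} Stacking the $H$ blocks gives $\phi(\tau),\theta^*\in\R^{Hd}$. With $\phi(\pi)=\E_{\pi,P^*}[\phi(\tau)]$ we have $V^\pi=\langle\phi(\pi),\theta^*\rangle$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The orthogonal projection onto the column space of a matrix $A$ is $Q_A$. Logarithms are natural unless marked. As in \citet{zhan2024reward}, $\TO(g)$ means $O(g\log g)$ with a universal constant.

\subsection{Preference Feedback}

Labels follow the Bradley--Terry--Luce model. Let $\sigma(t)=1/(1+e^{-t})$.

\begin{assumption}[Preference model]\label{ass:btl}
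Given the queried trajectories, the labels are independent, and the label $o\in\{0,1\}$ of a pair $(\tau^0,\tau^1)$ has mean $\sigma(r^*(\tau^1)-r^*(\tau^0))$.
\end{assumption}

We set $\kappa=\sup_{|t|\le\rmax}1/\sigma'(t)\ge4$. \citet{zhan2024reward} also use $\kappa$ for the larger number $2+e^{2\rmax}+e^{-2\rmax}$. Our result holds for that value as well, since enlarging $\kappa$ only strengthens its hypothesis.

\section{\alg{} with Unknown Transitions}

The algorithm learns the dynamics through the following oracle.

\begin{definition}[Reward-free oracle]\label{def:oracle}
The oracle $\mathcal P(\Pi,\eps',\delta)$ returns a transition model $\hP$ that, with probability at least $1-\delta$, satisfies
\[
\|\hP_0-P_0^*\|_1\le\eps',\qquad
\E_{\pi,P^*}\big\|\hP_h(\cdot|s_h,a_h)-P_h^*(\cdot|s_h,a_h)\big\|_1\le\eps'
\]
for every $\pi\in\Pi$ and every step $h$.
\end{definition}

\subsection{Algorithm}

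Let $\Theta\subset\R^{Hd}$ be any closed convex set that contains $\theta^*$ and whose elements satisfy $\|\theta_h\|\le B$ for all $h$. The set $\Theta(B,H)$ of \citet{zhan2024reward} is of this form, with or without its constraint on total rewards. Their algorithm has four steps. As in their paper, maxima over policies are taken to be attained.

\paragraph{Step 1: Design and sampling.} Obtain $\hP$ from $\mathcal P(\Pi,\eps',\delta/4)$ and put $\hphi(\pi)=\E_{\pi,\hP}[\phi(\tau)]$. Starting from $\Sigma_1=\lambda I$, compute for $n=1,\dots,N$
\begin{gather*}
(\pi^{n,0},\pi^{n,1})\in\arg\max_{\pi^0,\pi^1\in\Pi}\|\hphi(\pi^1)-\hphi(\pi^0)\|_{\Sigma_n^{-1}},\\
x_n=\hphi(\pi^{n,1})-\hphi(\pi^{n,0}),\qquad \Sigma_{n+1}=\Sigma_n+x_nx_n^\top.
\end{gather*}
Then run each $\pi^{n,i}$ independently in the true MDP to get a trajectory $\tau^{n,i}$. Put $z_n=\phi(\tau^{n,1})-\phi(\tau^{n,0})$.

\paragraph{Step 2: Labels.} Query the label $o_n$ of each pair $(\tau^{n,0},\tau^{n,1})$.

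\paragraph{Step 3: Maximum likelihood.} Let $\hth$ maximize over $\Theta$ the function
\[
L(\theta)=\sum_{n=1}^N\Big[o_n\log\sigma(\langle z_n,\theta\rangle)+(1-o_n)\log\sigma(-\langle z_n,\theta\rangle)\Big].
\]

\paragraph{Step 4: Planning.} Output $\hpi\in\arg\max_{\pi\in\Pi}\langle\hphi(\pi),\hth\rangle$.

\subsection{Analysis}

We first give the sample size explicitly, and then in the form of \citet[Theorem~1]{zhan2024reward}. The complete proof is in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let $\eps>0$, $\delta\in(0,1)$, $N\ge3$ and
\[
\beta=2B\sqrt{\lambda H}+\kappa(1+6BRH)\sqrt{2Hd\log(8/\delta)}.
\]
Suppose that Assumptions~\ref{ass:linear} and~\ref{ass:btl} hold and that
\begin{equation}\label{eq:conditions}
\lambda\ge4HR^2,\qquad
\frac{N}{\log N}\ge\frac{128Hd\beta^2}{\eps^2},\qquad
\eps'\le\frac{\eps}{6BR\sqrt{H^5d\log N}}.
\end{equation}
Then $V^{\hpi}\ge V^{\pi^*}-\eps$ with probability at least $1-\delta$. When $\delta\le1/2$ and $\min\{HR^2,BRH\}\ge1$ (for instance, $B,R\ge1$), the middle condition can be replaced by
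\begin{equation}\label{eq:original}
N\ge\TO\Big(\frac{\lambda\kappa^2B^2R^2H^4d^2\log(1/\delta)}{\eps^2}\Big).
\end{equation}
\end{theorem}

No complexity measure of $\Pi$ appears. In particular, $\Pi$ may contain all Markov policies, and then $\hpi$ is within $\eps$ of the global optimum.

\begin{remark}[Normalization]
\citet{zhan2024reward} leave the normalization implicit. They need one when they merge their error terms into a single product, and \eqref{eq:original} cannot hold without one. Indeed, multiply $\phi$ and $R$ by $t$, divide $\theta^*$, $\Theta$ and $B$ by $t$, and multiply $\lambda$ by $t^2$. This changes neither the output nor the conditions on $\lambda$ and $\eps'$, but it multiplies the fraction in \eqref{eq:original} by $t^2$. As $t\to0$, a fixed number of labels would achieve any accuracy. Condition~\eqref{eq:conditions} is invariant under this rescaling and is valid for all $B,R>0$.
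\end{remark}

\section{Summary}

We reproved the main guarantee for \alg{} by applying one bound on projected noise twice. The argument uses the fact that all policy pairs are fixed before any queried trajectory is drawn, so it does not directly extend to designs that adapt to those trajectories. We have not revisited the further results of \citet{zhan2024reward} on linear MDPs and action-based comparisons.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Write $D=Hd$, $M=BRH$, $b=MH\eps'$ and $\Delta=\hth-\theta^*$. The norm bounds and the nonnegativity of rewards give, for every $\tau$,
\begin{equation}\label{eq:ranges}
\begin{gathered}
\|\phi(\tau)\|\le R\sqrt H,\qquad \|\Delta\|\le2B\sqrt H,\\
\langle\phi(\tau),\theta^*\rangle\in[0,M],\qquad
\langle\phi(\tau),\Delta\rangle\in[-2M,M].
\end{gathered}
\end{equation}
The oracle fails with probability at most $\delta/4$. From now on we condition on a successful output $\hP$ and on the selected policies. We begin with two standard deterministic facts, proved in Appendices~\ref{app:model} and~\ref{app:design}.

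\begin{lemma}[Model error]\label{lem:model}
If $\tau\mapsto\langle\phi(\tau),v\rangle$ takes values in an interval of length $\ell$, then $|\langle\hphi(\pi)-\phi(\pi),v\rangle|\le\ell H\eps'/2$ for all $\pi\in\Pi$.
\end{lemma}

\begin{lemma}[Greedy design]\label{lem:design}
For all $\pi,\pi'\in\Pi$, we have $\|\hphi(\pi)-\hphi(\pi')\|_{\Sigma_{N+1}^{-1}}^2\le2D\log N/N$.
\end{lemma}

Put $x=\hphi(\pi^*)-\hphi(\hpi)$. Step~4 ensures $\langle x,\hth\rangle\le0$. Using first Lemma~\ref{lem:model} with $v=\theta^*$, then this inequality, and then Cauchy--Schwarz with Lemma~\ref{lem:design}, we get
\begin{equation}\label{eq:gap}
V^{\pi^*}-V^{\hpi}\le b+\langle x,\theta^*\rangle\le b-\langle x,\Delta\rangle
\le b+\sqrt{\frac{2D\log N}{N}}\,\|\Delta\|_{\Sigma_{N+1}}.
\end{equation}

Let $X,Z\in\R^{N\times D}$ have rows $x_n^\top$ and $z_n^\top$. Then $\|\Delta\|_{\Sigma_{N+1}}\le2B\sqrt{\lambda H}+\|X\Delta\|$. Multiply the identity $X=Z-(Z-\E Z)+(X-\E Z)$ by $Q_X$ on the left and by $\Delta$ on the right. Since $Q_X$ fixes $X$ and does not increase norms,
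\begin{equation}\label{eq:split}
\|X\Delta\|\le\|Z\Delta\|+2B\sqrt H\,\|Q_X(Z-\E Z)\|_F+\|(X-\E Z)\Delta\|.
\end{equation}

We have $\E z_n=\phi(\pi^{n,1})-\phi(\pi^{n,0})$. So Lemma~\ref{lem:model}, with $v=\Delta$ and $\ell=3M$, bounds each coordinate of $(X-\E Z)\Delta$ by $3b$ in absolute value. The last term of \eqref{eq:split} is therefore at most $3b\sqrt N$.

The first term, like the second, is controlled by projected noise. Define $\eta\in\R^N$ by $\eta_n=o_n-\sigma(\langle z_n,\theta^*\rangle)$. The next lemma is deterministic, and the one after it is our only tail bound. They are proved in Appendices~\ref{app:mle} and~\ref{app:noise}.

\begin{lemma}[First-order optimality]\label{lem:mle}
We have $\|Z\Delta\|\le\kappa(1+4M)\|Q_Z\eta\|$.
\end{lemma}

\begin{lemma}[Projected noise]\label{lem:noise}
Let $\Xi$ be a random matrix with $N$ independent mean-zero rows, each of norm at most $c$. Let $Q$ be a fixed orthogonal projection on $\R^N$ of rank at most $D$. For $\rho\in(0,1)$, with probability at least $1-\rho$,
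\[
\|Q\Xi\|_F\le c\sqrt{2D\log(2/\rho)}.
\]
\end{lemma}

We apply Lemma~\ref{lem:noise} twice, each time with $\rho=\delta/4$.
\begin{itemize}
\item The projection $Q_X$ is fixed and the trajectories are independent. So the lemma applies to $Q_X$ and $\Xi=Z-\E Z$, with $c=4R\sqrt H$.
\item Given the trajectories, $Q_Z$ is fixed and the $\eta_n$ are independent with mean zero. So the lemma applies to $Q_Z$ and $\Xi=\eta$, with $c=1$.
\end{itemize}
Together with the oracle, the total failure probability is at most $3\delta/4$. Outside these failures, \eqref{eq:split} and Lemma~\ref{lem:mle} give
\begin{align*}
\|\Delta\|_{\Sigma_{N+1}}
&\le2B\sqrt{\lambda H}+\big(\kappa(1+4M)+8M\big)\sqrt{2D\log(8/\delta)}+3b\sqrt N\\
&\le\beta+3b\sqrt N,
\end{align*}
because $\kappa\ge4$. The condition on $\eps'$ says that $b\sqrt{D\log N}\le\eps/6$, and $D\log N\ge1$. Hence \eqref{eq:gap} and the condition on $N$ yield
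\[
V^{\pi^*}-V^{\hpi}\le b+3b\sqrt{2D\log N}+\beta\sqrt{\frac{2D\log N}{N}}
\le\Big(\frac16+\frac{\sqrt2}{2}+\frac18\Big)\eps<\eps.
\]
This proves the first statement.

For the second, let $g=\lambda\kappa^2M^2D^2\log(1/\delta)/\eps^2$ be the fraction in \eqref{eq:original}. We may assume $\eps\le M$, since all values lie in $[0,M]$. The extra hypotheses give $\lambda\ge4$, $M\ge1$, $HB^2\le M^2$ and $\log(8/\delta)\le4\log(1/\delta)$. Thus $g\ge64\log2$ and
\[
D\beta^2\le8\lambda M^2D+196\kappa^2M^2D^2\log(8/\delta)\le200\,g\,\eps^2.
\]
It therefore suffices that $N/\log N\ge a$, where $a=25600g$. This holds for all $N\ge2a\log a$, and $2a\log a=O(g\log g)$. \qed

\subsection{Proof of Lemma~\ref{lem:model}}\label{app:model}

Run $\pi$ under $P^*$ and $\hP$ together. While the two runs agree, give them the same action and draw their states from a maximal coupling. Total variation distance is half the $\ell_1$ distance. So by Definition~\ref{def:oracle}, each of the $H$ states is the first point of disagreement with probability at most $\eps'/2$. The trajectories thus differ with probability at most $H\eps'/2$, and when they do, their values of $\langle\phi(\tau),v\rangle$ differ by at most $\ell$. \qed

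\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}

Let $w$ be the quantity to be bounded. Every feature difference has squared norm at most $4HR^2\le\lambda$, so $w\le1$ and $\Sigma_{N+1}\preceq(N+1)\lambda I$. The greedy choice and $\Sigma_n\preceq\Sigma_{N+1}$ give $w\le\|x_n\|^2_{\Sigma_n^{-1}}$ for every $n$. By the determinant formula for a rank-one update,
\[
2^{wN}\le(1+w)^N\le\prod_{n=1}^N\big(1+\|x_n\|_{\Sigma_n^{-1}}^2\big)
=\frac{\det\Sigma_{N+1}}{\det\Sigma_1}\le(N+1)^D.
\]
Finally, $\log_2(N+1)\le2\log N$ for $N\ge3$. \qed

\subsection{Proof of Lemma~\ref{lem:mle}}\label{app:mle}

Put $u=Z\Delta$ and $t_n=\langle z_n,\theta^*\rangle$. Then $|t_n|\le\rmax$, and $|u_n|\le4M$ by \eqref{eq:ranges}. Since $|(\log\sigma')'|=|1-2\sigma|\le1$, we have $\sigma'(t_n+s)\ge e^{-|s|}/\kappa$ for all $s$. Integrating, and using $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,
\[
\big(\sigma(t_n+u_n)-\sigma(t_n)\big)u_n\ge\frac{|u_n|(1-e^{-|u_n|})}{\kappa}\ge\frac{u_n^2}{\kappa(1+4M)}.
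\]
Because $\hth$ maximizes $L$ over a convex set containing $\theta^*$,
\[
0\le\langle\nabla L(\hth),\Delta\rangle=\sum_{n=1}^N\big(o_n-\sigma(t_n+u_n)\big)u_n
\le\langle\eta,u\rangle-\frac{\|u\|^2}{\kappa(1+4M)}.
\]
The vector $u$ lies in the column space of $Z$, so $\langle\eta,u\rangle\le\|Q_Z\eta\|\,\|u\|$. The claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Let $q_n$ be the columns of $Q$ and $\xi_n^\top$ the rows of $\Xi$. Then $Q\Xi$ is the sum of the independent mean-zero matrices $Y_n=q_n\xi_n^\top$. They satisfy $\|Y_n\|_F\le c_n:=c\|q_n\|$, and $\sum_nc_n^2=c^2\operatorname{Tr}Q\le c^2D$.

Fix $t>0$ and a matrix $S$, and let $s=\|S\|_F$. Then $\|S+Y_n\|_F^2\le s^2+2\langle S,Y_n\rangle+c_n^2$. The right side lies in $[(s-c_n)^2,(s+c_n)^2]$, and its mean is the midpoint of this interval. The function $y\mapsto\cosh(t\sqrt y)$ is increasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients. Bounding it by its chord gives
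\[
\E\cosh(t\|S+Y_n\|_F)\le\frac{\cosh(t(s-c_n))+\cosh(t(s+c_n))}{2}=\cosh(ts)\cosh(tc_n).
\]
Applying this conditionally to the successive partial sums,
\[
\E\cosh(t\|Q\Xi\|_F)\le\prod_{n=1}^N\cosh(tc_n)\le e^{t^2c^2D/2}.
\]
By Markov's inequality, $\BP(\|Q\Xi\|_F>a)\le2e^{-ta+t^2c^2D/2}$. With $a=c\sqrt{2D\log(2/\rho)}$ and $t=a/(c^2D)$, the right side equals $\rho$. \qed

\end{document}
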